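# A Short Convergence Proof for Online Laplacian-Based Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian eigenvectors are widely used as state features in reinforcement learning, and they change whenever the policy does. Ahmed, Bhargav, and Ghasemi proposed to track them by projected gradient descent on the Asymmetric Graph Drawing Objective (AGDO). Their main theorem bounds the mean squared gradient map over $T$ steps by $\mathcal O(f(T)/T)$, where $f(T)$ bounds the total policy drift. We give a short, self-contained proof of this rate for the same algorithm and step size, and for every barrier coefficient, embedding dimension, and initialization. It consists of two elementary lemmas and an induction, and uses no spectral analysis. We do not prove the theorem as printed, because that statement is false. Two-state examples show that its explicit constant must change, that its last-iterate claim needs more than sublinear drift, and that a condition-number bound used tacitly in its proof cannot be dropped.

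## 1 Introduction

A policy turns a Markov decision process into a weighted graph on its states. The bottom eigenvectors of the graph Laplacian summarize this graph and can be learned from sampled transitions (Wu et al., 2018). Since the policy changes during training, one would like to update the policy and the eigenvectors together.

Ahmed et al. (2025) study this problem through AGDO, and their Theorem 2 asserts ergodic convergence under bounded policy drift.[^1] Their argument estimates a block Jacobian, bounds the drift of each term of the loss, and telescopes the descent lemma. However, AGDO contains a stop-gradient operator, so the update direction is not the gradient of the loss and the descent lemma does not apply. The algorithm can even move away from a global minimizer.

We work with one column of the representation at a time. Each column takes a true projected gradient step on a quartic function determined by the earlier columns. It remains to control the effect of their motion, and a damped Gram–Schmidt step followed by summation by parts does this with no loss in the rate. The result, Theorem 1, departs from the printed theorem in the three ways listed in the abstract. Proposition 1 shows that the printed theorem fails on each of these points.

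[^1]: Statements and numbering refer to the anonymous review version of that paper. We have not compared it with the proceedings text.

## 2 Literature Review

We summarize the work closest to our argument.

**Graph Drawing Objectives.** Wu et al. (2018) learn the Laplacian eigenvectors up to rotation. Wang et al. (2021) break the rotational symmetry with weights, and Gomez et al. (2023) do so with stop-gradients and dual variables. AGDO, the online algorithm, and the statement of the rate are due to Ahmed et al. (2025).

**Triangular Eigensolvers.** Removing eigenvectors by rank-one corrections is the deflation of Hotelling (1933). After a change of variables, the AGDO direction is a preconditioned form of the TriOFM direction of Gao et al. (2020). Gao et al. (2021) point out that this field is not conservative. They prove global convergence for a fixed matrix, without a global rate. Our use of one energy per column, with induction on the columns, follows their work.

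**Time-Varying Optimization.** For true gradient methods, telescoping a descent inequality against the drift of the objective is standard; see Iwakiri et al. (2024, Theorem 3.1). The projected descent inequality is also textbook material (Beck, 2017). The ingredient we add is Lemma 2, which we have not seen elsewhere.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the maximum absolute row sum. For a sequence $v=(v^{(t)})$, let
$$\|v\|_T^2=\sum_{t=1}^T\|v^{(t)}\|^2,\qquad \Delta v^{(t)}=v^{(t)}-v^{(t-1)},\qquad \Delta v^{(1)}=0 .$$
Algebraic operations on sequences act at each time separately.

**Reinforcement Learning.** Consider a finite Markov decision process with $n$ states and policies $\pi_1,\pi_2,\dots$. Policy $\pi_t$ induces a transition matrix $P_t$ with stationary distribution $\rho_t$. Our estimates hold pathwise, so the policies may be random and may depend on the representation.

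**Laplacian Representation.** Put
$$D_t=\operatorname{diag}(\rho_t),\qquad M_t=D_t-\tfrac12\big(D_tP_t+P_t^\top D_t\big).$$
The Laplacian is the operator $D_t^{-1}M_t$ on $\mathbb R^n$ with inner product $\langle v,w\rangle_t=v^\top D_tw$. Since
$$v^\top M_tv=\tfrac12\sum_{s,s'}\rho_t(s)P_t(s,s')\big(v(s)-v(s')\big)^2$$
and $(v(s)-v(s'))^2\le2\|v\|^2$, we have $0\preceq M_t\preceq I$.

## 4 Online Learning of the Laplacian Representation

We recall the algorithm and the original claim, and then state the two lemmas and the theorem. All proofs are in Appendix A.

### 4.1 Problem Definition

Fix $b>0$ and $d\ge1$. For $u=(u_1,\dots,u_d)\in\mathbb R^{dn}$, AGDO is
$$\mathcal L_t(u)=\sum_iu_i^\top M_tu_i+b\sum_{j<i}\langle u_i,[\![u_j]\!]\rangle_t^2+\frac b2\sum_i\big(\langle u_i,u_i\rangle_t-1\big)^2,$$
where $[\![\cdot]\!]$ is held constant under differentiation. The resulting direction for column $i$ is
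$$g_i^{(t)}(u)=2M_tu_i+2b\sum_{j<i}\langle u_i,u_j\rangle_tD_tu_j+2b\big(\langle u_i,u_i\rangle_t-1\big)D_tu_i .$$
Let $\mathcal C_t=\{u:\langle u_i,u_i\rangle_t\le2\text{ for all }i\}$ and $\alpha=2+14b+4bd$. Starting from any $u^{(1)}$, the algorithm and its gradient map are
$$u^{(t+1)}=\operatorname{Proj}_{\mathcal C_t}\big(u^{(t)}-\alpha^{-1}g^{(t)}\big),\qquad G^{(t)}=\alpha\big(u^{(t)}-u^{(t+1)}\big).\tag{1}$$
Here $g^{(t)}$ abbreviates $g^{(t)}(u^{(t)})$, and the projection is Euclidean.

Let $\kappa_t$ be a condition number of the chain, so that $\|\rho_{t+1}-\rho_t\|_\infty\le\kappa_t\|P_{t+1}-P_t\|_\infty$. Cho & Meyer (2001) compare the usual choices.

**Assumption 1.** *Every $P_t$ is ergodic, and $\rho_t(s)\ge\rho_{\min}>0$ for all $s,t$.*

**Assumption 2.** *We have $\max_s\sum_a|\pi_{t+1}(a|s)-\pi_t(a|s)|\le\delta_\pi^{(t)}$, where $\sum_{t\le T}\delta_\pi^{(t)}=\mathcal O(f(T))$ and $1\le f(T)=o(T)$.*

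**Assumption 3.** *The numbers $\kappa_t$ are bounded.*

The first two assumptions are those of Ahmed et al. They use the third at the end of their proof of Lemma 2(d), where $\kappa_t$ is replaced by a constant. Their Theorem 2 claims that
$$\frac1T\sum_{t=1}^T\|G^{(t)}\|^2\le\frac{2\alpha}T\Big(\mathcal L_1(u^{(1)})-\mathcal L^*+\sum_{t=1}^T\delta_{\mathcal L}^{(t)}\Big),\tag{2}$$
where $\mathcal L^*$ is the minimum loss and
$$\delta_{\mathcal L}^{(t)}=\Big(\frac{2d\,(\sqrt n\,(1+\kappa_t)+\kappa_t)}{\rho_{\min}}+\frac{8b\kappa_t}{\rho_{\min}^2}\Big)\delta_\pi^{(t)} .$$
It also claims the rate $\mathcal O(f(T)/T)$ and convergence to a critical point, which in their proof means $G^{(t)}\to0$.

We measure drift by $\delta_t=\|P_{t+1}-P_t\|_\infty+\|\rho_{t+1}-\rho_t\|_\infty\le3$, and set $\delta_0=1$. The triangle inequality gives $\|P_{t+1}-P_t\|_\infty\le\delta_\pi^{(t)}$, so
$$\delta_t\le(1+\kappa_t)\delta_\pi^{(t)}\le\delta_{\mathcal L}^{(t)}\qquad(t\ge1).\tag{3}$$

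### 4.2 Convergence Analysis of Online AGDO

We write $X\lesssim Y$ for $X\le CY$, and $O(Y)$ for a term of absolute value at most $CY$. Here $C$ depends only on $b,d,n,\rho_{\min}$, and $\|u^{(1)}\|$.

Define rescaled columns and deflated symmetric matrices by
$$x_i^{(t)}=D_t^{1/2}u_i^{(t)},\qquad R_0^{(t)}=\tfrac1bD_t^{-1/2}M_tD_t^{-1/2}-I,\qquad R_i=R_{i-1}+x_ix_i^\top .$$
The energy of a column, and its gradient in $x$, are
$$\phi(R,x)=\tfrac12x^\top Rx+\tfrac14\|x\|^4,\qquad r(R,x)=Rx+\|x\|^2x .$$
Substitution shows that
$$g_i^{(t)}=2b\,D_t^{1/2}\,r\big(R_{i-1}^{(t)},x_i^{(t)}\big).\tag{4}$$
The first lemma describes a single step of a single column.

**Lemma 1.** *Under Assumption 1, the iterates are $O(1)$, and $D_t^{1/2}$ and $R_0^{(t)}$ change by $O(\delta_t)$ from time $t$ to $t+1$. Moreover:*

*(a)* $\ \dfrac{\|G_i^{(t)}\|^2}{4b\alpha}\le\phi\big(R_{i-1}^{(t)},x_i^{(t)}\big)-\phi\big(R_{i-1}^{(t)},x_i^{(t+1)}\big)+O(\delta_{t-1}+\delta_t)$;

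*(b)* $\ \|g_i^{(t)}\|\lesssim\|G_i^{(t)}\|$.

Summing (a) over time leaves a term $W$ caused by the motion of the matrix. We will bound it in terms of a quantity $N$ that measures how far a sequence is from rest:
$$W(R,y)=\sum_{t=2}^Ty^{(t)\top}\Delta R^{(t)}y^{(t)},\qquad N(R,y)=\|\Delta y\|_T+\|r(R,y)\|_T .$$
Bounding $W$ by $\sum_t\|\Delta R^{(t)}\|$ would lose a square root in the rate at every column. The second lemma avoids this by removing one deflation from $W$.

**Lemma 2.** *Let $R$ be a sequence of symmetric matrices and $x,y$ sequences of vectors, all with terms of norm $O(1)$. Put $S=R+xx^\top$ and $E=N(R,x)+N(S,y)$. There is a sequence $z$ with $\|z^{(t)}\|\le\|y^{(t)}\|$ for all $t$ such that*
$$N(R,z)\lesssim E,\qquad W(S,y)-W(R,z)\lesssim1+N(R,x)\,E .$$

Induction on the columns now gives the rate.

**Theorem 1.** *Under Assumption 1, there is a constant $C=C(b,d,n,\rho_{\min},\|u^{(1)}\|)$ such that iteration (1) satisfies, for every $T$,*
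$$\mathbb E_{t\sim\mathrm{Uniform}\{1,\dots,T\}}\Big[\|G^{(t)}\|^2+\|g^{(t)}\|^2\Big]\le\frac CT\Big(1+\sum_{t=1}^T\delta_t\Big)\le\frac CT\Big(1+\sum_{t=1}^T\delta_{\mathcal L}^{(t)}\Big).$$
*Under Assumptions 1–3, this is $\mathcal O(f(T)/T)$. If in addition $f$ is bounded, then $G^{(t)}\to0$, and every accumulation point of $u^{(t)}$ is a zero of the limiting field $\lim_tg^{(t)}(\cdot)$.*

No eigengap is needed. We have not optimized $C$, which picks up a factor at each of the $d$ steps of the induction.

## 5 Analysis of Two-State Examples

We now explain why Theorem 1 differs from the printed statement. These examples play no part in its proof.

**Proposition 1.** *Each of the following occurs in a two-state process satisfying Assumptions 1 and 2. In (a)–(c), Assumption 3 also holds.*

*(a) With a fixed policy and $d=2$, the right side of (2) is zero and the left side is positive.*

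*(b) Inequality (2) fails with $d=1$.*

*(c) With $f(T)=1+\log T$, the sequence $G^{(t)}$ does not tend to zero.*

*(d) With $f=1$, the average $\frac1T\sum_{t\le T}\|G^{(t)}\|^2$ does not tend to zero.*

By (a), enlarging the factor $2\alpha$ cannot repair (2), so an additive term is needed. By (b), removing the stop-gradient cannot repair it either, since none is present when $d=1$. Part (c) rules out last-iterate convergence under general sublinear drift. Part (d) shows that Assumption 3 cannot be omitted.

## 6 Conclusion

Online projected descent on AGDO converges ergodically at the rate announced by Ahmed et al., although it does not always decrease the AGDO loss. The proof needs only a descent inequality for one column and a way to remove one deflation. Finding the best dependence of the constant on $d$, and treating sampled gradients, are natural next questions.

## A Proofs

### A.1 Proof of Lemma 1

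*Proof.* For $t\ge2$ we have $u^{(t)}\in\mathcal C_{t-1}$, so $\|u_i^{(t)}\|^2\le2/\rho_{\min}$. The matrices $D^{1/2}$ and $R_0$ are smooth, hence Lipschitz, functions of $(P,\rho)$ on the box $[0,1]^{n\times n}\times[\rho_{\min},1]^n$. This proves the first sentence.

Fix $t$ and $i$, and drop the time index. For any $u$, let $u^+$ be its update under (1), and put
$$\ell_u(v)=v^\top(M-bD)v+b\sum_{j<i}(u_j^\top Dv)^2+\tfrac b2(v^\top Dv)^2 .$$
Then $u_i^+$ is the projection of $u_i-\alpha^{-1}\nabla\ell_u(u_i)$ onto the ellipsoid $\{v:v^\top Dv\le2\}$.

(a) Suppose first that $u\in\mathcal C_t$. On the ellipsoid we have $\|Dv\|^2\le2$, so
$$\nabla^2\ell_u(v)=2M+2b(v^\top Dv-1)D+4b\,Dvv^\top D+2b\sum_{j<i}Du_ju_j^\top D\preceq(2+6b+4bd)I\preceq\alpha I .$$
The projection inequality gives $\nabla\ell_u(u_i)^\top(u_i^+-u_i)\le-\alpha\|u_i^+-u_i\|^2$. By Taylor's theorem,
$$F(u):=\ell_u(u_i)-\ell_u(u_i^+)-\tfrac\alpha2\|u_i^+-u_i\|^2\ge0 .$$

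The actual iterate $u^{(t)}$ lies within $O(\delta_{t-1})$ of $\mathcal C_t$. For $t=1$ this holds because $\delta_0=1$. For $t\ge2$ it holds because $D_t\preceq(1+\delta_{t-1}/\rho_{\min})D_{t-1}$, so that $u^{(t)}/(1+\delta_{t-1}/\rho_{\min})\in\mathcal C_t$.

The function $F$ is composed of a nonexpansive projection and polynomials with bounded coefficients. It is therefore Lipschitz on bounded sets, uniformly in $t$, and $-F(u^{(t)})\lesssim\delta_{t-1}$. This gives (a), since
$$\ell_{u^{(t)}}(v)=2b\,\phi\big(R_{i-1}^{(t)},D_t^{1/2}v\big),\qquad D_t^{1/2}u_i^{(t+1)}=x_i^{(t+1)}+O(\delta_t).$$

(b) Take $u=u^{(t)}$ and $v=u_i^+$. The optimality condition for the projection is $G_i=g_i+\mu Dv$ with $\mu\ge0$. If $\mu>0$, then $v^\top Dv=2$, and hence $v^\top\nabla\ell_u(v)\ge0$. In that case
$$2\mu=v^\top(G_i-g_i)\le v^\top\big(G_i+\nabla\ell_u(v)-\nabla\ell_u(u_i)\big)\lesssim\|G_i\|,$$
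because $\|v-u_i\|=\|G_i\|/\alpha$. Thus $\|g_i\|\le\|G_i\|+\mu\|Dv\|\lesssim\|G_i\|$ in all cases. □

### A.2 Proof of Lemma 2

*Proof.* At each time define
$$a=\frac{x^\top y}{\|x\|^2+\|y\|^2},\qquad z=y-ax,\qquad w=a(y+z),\qquad p=x^\top z=a\|y\|^2,$$
with $a=0$ when $x=y=0$. Then $|a|\le\frac12$. Also $\|z\|\le\|y\|$, since $z$ is obtained by shrinking the component of $y$ along $x$.

As functions of $(x,y)$, both $z$ and $w$ are homogeneous of degree one and smooth away from the origin. Their derivatives are therefore bounded, so they are Lipschitz, and
$$\|\Delta z\|_T+\|\Delta w\|_T\lesssim E.\tag{5}$$

Write $e=r(R,x)=Sx$ and $h=r(S,y)$. Since $S$ is symmetric,
$$x^\top h-y^\top e=\|y\|^2x^\top y=p\,\big(\|x\|^2+\|y\|^2\big).$$
Hence $\|px\|$, $\|py\|$, and $\|pz\|$ are all at most $\|e\|+\|h\|$. Expanding the definitions gives
$$Sw=2ah-2py-a^2e,\qquad r(R,z)=h-ae-px+\big(\|z\|^2z-\|y\|^2y\big).$$
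The map $v\mapsto\|v\|^2v$ is $3\|y\|^2$-Lipschitz on the ball of radius $\|y\|$, so the last bracket has norm at most $3\|y\|^2\|ax\|=3\|px\|$. Therefore
$$\|pz\|_T+\|Sw\|_T+\|r(R,z)\|_T\lesssim E.\tag{6}$$
Together, (5) and (6) give $N(R,z)\lesssim E$.

For the second claim, fix $t\ge2$ and let a subscript "$-$" denote time $t-1$. Since $y-z=ax$ and $z^\top x_-=p-z^\top\Delta x$,
$$y^\top\Delta S\,y=z^\top\Delta S\,z+w^\top\Delta S\,x\le z^\top\Delta R\,z+2p\,z^\top\Delta x+w^\top\Delta S\,x .$$
The discrete product rule gives
$$w^\top\Delta S\,x=\Delta(w^\top Sx)-(\Delta w)^\top e_--(Sw)_-^\top\Delta x-(\Delta w)^\top S_-\Delta x .$$
Now sum over $t$. The term $\Delta(w^\top Sx)$ telescopes to $O(1)$. Each of the other four error terms pairs $e$ or $\Delta x$, whose $\|\cdot\|_T$-norm is at most $N(R,x)$, with a sequence bounded in (5) or (6). By Cauchy–Schwarz, $W(S,y)-W(R,z)\lesssim1+N(R,x)E$. □

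### A.3 Proof of Theorem 1

*Proof.* Let $B=1+\sum_{t=1}^T\delta_t$, and let $K=O(1)$ bound every $\|x_i^{(t)}\|$. We show by induction on $i$ that
$$W(R_i,y)\lesssim B+\sqrt B\,N(R_i,y)\quad\text{for every sequence } y \text{ with }\max_t\|y^{(t)}\|\le K.\tag{$H_i$}$$
Statement $(H_0)$ holds because $\sum_{t\le T}\|\Delta R_0^{(t)}\|\lesssim B$.

Assume $(H_{i-1})$. Lemma 1 gives $\|x_i^{(t+1)}-x_i^{(t)}\|\lesssim\|G_i^{(t)}\|+\delta_t$. Combining this with (4), Lemma 1(b), and $\sum_{t=1}^T\delta_t^2\le3B$, we get
$$N(R_{i-1},x_i)\lesssim\|G_i\|_T+\sqrt B .$$
Sum Lemma 1(a) over $t\le T$. The energy differences add up to $\frac12W(R_{i-1},x_i)$ plus two bounded endpoint terms. By $(H_{i-1})$,
$$\frac{\|G_i\|_T^2}{4b\alpha}\le\tfrac12W(R_{i-1},x_i)+O(B)\lesssim B+\sqrt B\,\|G_i\|_T .$$
Solving this quadratic inequality yields
$$\|G_i\|_T^2\lesssim B,\qquad N(R_{i-1},x_i)\lesssim\sqrt B.\tag{7}$$
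Given $y$, apply Lemma 2 with $R=R_{i-1}$ and $x=x_i$, so that $E\lesssim\sqrt B+N(R_i,y)$. The resulting $z$ is bounded by $K$, so $(H_{i-1})$ applies to it, and
$$W(R_i,y)\le W(R_{i-1},z)+O\big(1+\sqrt B\,E\big)\lesssim B+\sqrt B\,E\lesssim B+\sqrt B\,N(R_i,y).$$
This is $(H_i)$.

Thus (7) holds for every column. Summing over $i$ and using Lemma 1(b) and (3) proves the displayed bound. Under Assumptions 2 and 3, inequality (3) gives $B=\mathcal O(f(T))$, and likewise $\sum_{t\le T}\delta_{\mathcal L}^{(t)}=\mathcal O(f(T))$.

If $f$ is bounded, then $\sum_t(\|G^{(t)}\|^2+\|g^{(t)}\|^2)$ and $\sum_t\delta_t$ are finite. So $G^{(t)}$ and $g^{(t)}$ tend to zero, and $(P_t,\rho_t)$ converges. The fields $g^{(t)}(\cdot)$ then converge uniformly on bounded sets, which gives the last assertion. □

### A.4 Proof of Proposition 1

*Proof.* Take two states, and let action $s$ move the agent to state $s$, so that $P_t=\pi_t$. Write $\mathbf 1=(1,1)^\top$ and $v=(1,-1)^\top$. We use the ergodic chains
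$$P_t=(1-\lambda_t)I+\lambda_t\mathbf 1\rho_t^\top,\qquad 0<\lambda_t\le1,$$
for which $M_t=\lambda_t(D_t-\rho_t\rho_t^\top)=\lambda_t\rho_t(1)\rho_t(2)\,vv^\top$. In each of (a)–(c), at most two chains occur, so Assumption 3 holds.

(a) Let $b=d=2$, $\lambda_t=1$, $\rho_t=(\frac12,\frac12)$, and $\delta_\pi^{(t)}=0$. Start from $u_1=\mathbf 1/\sqrt2+v/2$ and $u_2=\mathbf 1/\sqrt2-v/2$. Expanding the loss, with $\|\cdot\|_F$ the Frobenius norm, gives
$$\mathcal L=\tfrac b2\big(\|R_d\|_F^2-\|R_0\|_F^2+d\big).$$
Here $R_0=\frac14vv^\top-I$ and $R_2^{(1)}=0$. So $u^{(1)}$ is a global minimizer, and the right side of (2) vanishes. However, $g_1^{(1)}=-u_2/2\ne0$, and $u^{(1)}$ is interior to $\mathcal C_1$. Hence $G^{(1)}\neq0$.

(b) For small $\epsilon>0$, let $d=1$, $b=\epsilon$, and $\lambda_t=1$. Take $\rho_1=(\epsilon,1-\epsilon)$ and $\rho_t=(4\epsilon,1-4\epsilon)$ for $t\ge2$, and start from $u^{(1)}=(\epsilon^{-1/2},0)$. Then $\mathcal L_1(u^{(1)})\le1$, $\mathcal L^*\ge0$, and $\rho_{\min}=\epsilon$. The only nonzero drift is $\delta_\pi^{(1)}=6\epsilon$, with $\kappa_1=\frac12$. So for $T=2$ the right side of (2) stays bounded as $\epsilon\to0$.

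The first coordinate of $u^{(2)}$ is at least $\epsilon^{-1/2}-\epsilon^{1/2}$, while that of $u^{(3)}\in\mathcal C_2$ is at most $(2\epsilon)^{-1/2}$. Hence $\|G^{(2)}\|\to\infty$ as $\epsilon\to0$.

(c) Let $d=1$, $b=2$, and $\rho_t=(\frac12,\frac12)$. Set $\lambda_t=\frac12$ when $t$ is a power of two, and $\lambda_t=1$ otherwise. The total drift is $\mathcal O(1+\log T)$. Starting from $u^{(1)}=v$, we have $u^{(t)}=\theta_tv$ with
$$\theta_{t+1}=\theta_t-\tfrac1{38}\theta_t\big(\lambda_t+2\theta_t^2-2\big).$$
This map is increasing on $[\frac12,1]$ and sends both endpoints inward. So $\theta_t\in[\frac12,1]$, and the projection is never active. If $G^{(t)}\to0$, then $\theta_{t+1}-\theta_t\to0$ and $\lambda_t+2\theta_t^2\to2$. This would force $\lambda_{t+1}-\lambda_t\to0$, which is false.

(d) Let $b=d=2$ and $\lambda_t=2^{-t}$, and let $\rho_t$ alternate between $(\frac13,\frac23)$ and $(\frac23,\frac13)$. The policy drift is summable. Start from $(u_1,u_2)=(\mathbf 1,v)$, so that $u_1$ never moves. Write $u_2=(\xi_1,-\xi_2)$ and $q=\langle u_2,u_2\rangle_t\le4$. Before projection, the step is
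$$\xi_s\mapsto\xi_s+\tfrac1{46}\Big[\tfrac49(2-\lambda_t)(\xi_1+\xi_2)-4q\rho_t(s)\xi_s\Big].$$
For positive $\xi_1,\xi_2$, each coordinate keeps at least half its value, and neither decreases when $q\le\frac14$. An active projection preserves signs and leaves $\|u_2\|^2\ge2$. Since $q\le\|u_2\|^2$, induction gives $\|u_2^{(t)}\|\ge\frac14$ for all $t$.

Now $\mathbf 1^\top g_2^{(t)}=4q\,\rho_t^\top u_2^{(t)}$ with $q\ge\frac1{48}$, so Lemma 1(b) gives $|\rho_t^\top u_2^{(t)}|\lesssim\|G^{(t)}\|$. The two values of $\rho_t$ form a basis of $\mathbb R^2$. Therefore, for every $t$,
$$\tfrac14\le\|u_2^{(t)}\|\lesssim|\rho_t^\top u_2^{(t)}|+|\rho_{t+1}^\top u_2^{(t)}|\lesssim\|G^{(t)}\|+\|G^{(t+1)}\| .$$
So the average of $\|G^{(t)}\|^2$ does not tend to zero. □
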